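# Adaptive Data Selection for Low-Rank Fine-Tuning of a Bounded Softmax Layer: A Square-Root Law in the Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adapters and data selection both reduce the cost of supervised fine-tuning. We study what they achieve together for a softmax layer with $d$-dimensional embeddings and $L\ge d$ tokens. The goal is root-mean-square logit error $\varepsilon$ at every context in a finite pool. We assume that the update has rank $r$, that all next-token distributions are within a constant factor of one known distribution, and that contexts can be labeled repeatedly.

We give an adaptive algorithm that uses $\tilde O((r^2L+rd\sqrt L)/\varepsilon^2)$ labels on every pool, where the pool size enters only through logarithms. For near-uniform token probabilities, we prove two lower bounds. On every pool that spans $\mathbb R^d$, a selection made before seeing labels needs $\Omega(dL/\varepsilon^2)$ of them, even when $r=1$. On the worst pool, adaptive selection needs $\Omega((rL+d\sqrt L)/\varepsilon^2)$. Our algorithm matches the second bound up to logarithms for bounded rank. A variant matches it for all ranks when $\varepsilon^2\le r/d+1/\sqrt L$.

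## 1. Introduction

*Supervised fine-tuning (SFT)* adapts a pre-trained language model to a new domain. Even the last layer of such a model is large. It has $dL$ parameters, where the embedding dimension $d$ is in the thousands and the vocabulary size $L$ is around $10^5$.

*Low-rank adaptation (LoRA)* reduces the cost of SFT by restricting the update to a small rank $r$ (Hu et al., 2022). *Data selection* reduces it by training on fewer examples. Deb et al. (2025) proposed their selection method, FisherSFT, as a complement to LoRA. They model the last layer as a softmax regression, choose data by optimal design, and measure the largest prediction error in the dataset. Their analysis makes no use of the rank. This leaves a basic question open: how much data does a low-rank update need, if the data are chosen as well as possible?

A rank-$r$ update has about $rL$ parameters, and that many labels control the *average* error (Negahban and Wainwright, 2011). Classical optimal design turns average guarantees into uniform ones at no cost (Kiefer and Wolfowitz, 1960). One may therefore expect $rL$ labels to control the *maximum* error. We show that this is false. A design fixed in advance gains nothing from low rank. An adaptive design gains a polynomial factor, but pays a new term $d\sqrt L$ to find the contexts where the current model is wrong. Appendix A reviews earlier work.

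Our algorithm alternates between fitting an adapter and auditing it. The audit labels $O(d)$ contexts about $\sqrt L$ times each, and then certifies a constant fraction of the entire pool. At this budget most tokens are never seen at any given context, so its logits cannot be estimated. We work with collisions between the labels of different contexts instead.

Our contributions are as follows. All of them concern the label model of Section 2 under the bounded-logit Assumption 4.1.

**(1)** We prove an inequality that controls linear combinations of low-rank *logit* errors through pairwise inner products of *probability* errors (Section 3). It removes the bias caused by the softmax without estimating any logit.

**(2)** We show that $\tilde O((r^2L+rd\sqrt L)/\varepsilon^2)$ adaptively chosen labels give error $\varepsilon$ at every context of any pool (Section 4). For near-uniform token probabilities, $\tilde O((rL+d\sqrt L)/\varepsilon^2+dL)$ labels also suffice. The algorithms use only convex optimization and linear algebra.

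**(3)** For near-uniform probabilities, we show that selection from the embeddings alone needs $\Omega(dL/\varepsilon^2)$ labels on *every* spanning pool (Section 5). For bounded rank, adaptivity thus saves a factor of order $\min\{d,\sqrt L\}$ on each such pool, up to logarithms.

**(4)** In the same setting, we prove a worst-case lower bound of $\Omega((rL+d\sqrt L)/\varepsilon^2)$ for adaptive selection. This determines the minimax label complexity up to logarithms for bounded rank, and for every rank at high accuracy. Otherwise a gap of at most a factor $r$ remains.

## 2. Problem Formulation

The dataset consists of $N$ sentences with at most $M$ positions each. Position $j$ of sentence $i$ is a *context* with embedding $x_{i,j}\in\mathbb R^d$. The *pool* $\mathcal X$ is the collection of all $P\le NM$ contexts. We denote a context by its embedding and allow repeats. Throughout, $1\le r\le d\le L$.

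The pre-trained model gives a known distribution $p_0(\cdot\mid x)$ on $[L]$ for each context. Adding a vector $g\in\mathbb R^L$ to its logits gives
$$
p_g(\ell\mid x)=p_0(\ell\mid x)\,e^{g_\ell-z_x(g)},\qquad z_x(g)=\ln\sum_\ell p_0(\ell\mid x)e^{g_\ell}.
$$
The target model is $p_*(\cdot\mid x)=p_{f(x)}(\cdot\mid x)$, where $f(x)=\Delta_*^\top x$ and $\Delta_*\in\mathbb R^{d\times L}$ is unknown.

A query at $x\in\mathcal X$ returns a fresh *label* drawn from $p_*(\cdot\mid x)$, as an annotator or a teacher model would. A context may be queried many times. This differs from reading the one next token that a corpus records. A procedure is *static* if it chooses all queries, possibly at random, before it sees a label. Otherwise it is *adaptive*. FisherSFT looks only at embeddings, so it is static in this model.

The learner is given the rank $r$, a logit bound $B\ge1$, and a reference distribution $q$ with positive entries, such as the unigram distribution. Their roles are stated in Assumption 4.1. On $\mathbb R^L$ we use
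$$
\langle g,g'\rangle=\sum_\ell q_\ell g_\ell g'_\ell,\qquad \|g\|^2=\langle g,g\rangle .
$$
The Euclidean norm is written $\|\cdot\|_2$.

**Objective:** Given $\varepsilon\in(0,1/4]$ and $\delta\in(0,1/3]$, use as few labels as possible to find $\hat\Delta$ such that, with probability at least $1-\delta$,
$$
\mathcal E(\hat\Delta):=\max_{x\in\mathcal X}\|\hat\Delta^\top x-f(x)\|\le\varepsilon .
$$

We write $\Lambda=\ln(2PL/(\varepsilon\delta))$, and $\tilde O$ hides powers of $\Lambda$. The constants $C,C_1,C_2,\dots$ depend only on $B$, and $C$ may change between occurrences.

## 3. Algorithm

Suppose that we hold an estimate $\hat\Delta$ of rank at most $r$ with $\hat\Delta q=0$. Let $\hat f(x)=\hat\Delta^\top x$. Let $\bar f(x)$ be $\hat f(x)$ with its entries clipped to $[-B-1,B+1]$, and let $\bar p(\cdot\mid x)=p_{\bar f(x)}(\cdot\mid x)$. Define
$$
\operatorname{err}(x)=\|f(x)-\hat f(x)\|,\qquad b(x)=\|\hat f(x)-\bar f(x)\|,\qquad \phi(x)=\frac{p_*(\cdot\mid x)}{\bar p(\cdot\mid x)}-\mathbf 1 .
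$$
The number $b(x)$ is known, and $\|\phi(x)\|$ can be tested with about $\sqrt L$ labels. Together they determine $\operatorname{err}(x)$ up to a constant (Lemma B.1). Testing every context would cost $P\sqrt L$ labels, which is too many.

The logit error is linear in $x$. If $x=\sum_ac_ax_a$ for $O(d)$ *anchor* contexts $x_a$, then the error at $x$ is the same combination of the errors at the anchors. However, the labels measure $\phi$, which is not linear in $x$. Even when $\|c\|_2\le1$, the nonlinear terms can be amplified by $\|c\|_1\approx\sqrt d$ and can cancel a large error at $x$. The next lemma uses low rank to exclude this.

**Lemma 3.1.** *Let $\mathcal U\subseteq\mathbb R^L$ be a subspace of dimension $D$. Let $\rho\in(0,1]$, $m\ge2$ and $K=\lceil\log_2m\rceil$. Suppose that $v_1,\dots,v_m\in\mathcal U$ and $\phi_1,\dots,\phi_m\in\mathbb R^L$ have norm at most $\rho/2$, and that $\phi_a(\ell)=e^{v_a(\ell)}-1$ whenever $|v_a(\ell)|\le1/2$. Define*
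$$
S(c)=\sum_{k=1}^K\sum_{a,a'=1}^mc_ac_{a'}\Big(\frac{\langle\phi_a,\phi_{a'}\rangle}{\rho^2}\Big)^k .
$$
*Then there is a set $G\subseteq[L]$ with $q([L]\setminus G)\le36D\rho^2\ln(1+m)$ such that*
$$
\Big\|\mathbf 1_G\sum_ac_av_a\Big\|\le3\rho\big(\sqrt{S(c)}+3\big)\qquad\text{whenever }\|c\|_2\le1 .
$$

The proof is in Section 3.4. The algorithm needs to know neither $\mathcal U$ nor $G$. It only has to test
$$
S(c)=\Big\|\sum_ac_a\psi_a\Big\|^2,\qquad\text{where }\ \psi_a=\bigoplus_{k=1}^K(\phi_a/\rho)^{\otimes k}. \tag{1}
$$
Tensor products and direct sums carry their usual Hilbert norms.

### 3.1 Collision Tests

All our tests are instances of the following lemma. Here $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

**Lemma 3.2.** *Let $\xi_1,\dots,\xi_m$ be independent random vectors in a Hilbert space with $\|\operatorname{Cov}\xi_a\|_{\rm HS}\le\sigma^2$. Let $(\xi'_a)$ be an independent copy of this family. Fix $c$ with $\|c\|_2\le1$, and put $\mu=\sum_ac_a\mathbb E\xi_a$. The test at level $\sigma$ passes if the median of $O(\ln(1/\delta_0))$ independent copies of*
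$$
Y=\Big\langle\sum_ac_a\xi_a,\sum_ac_a\xi'_a\Big\rangle
$$
*is at most $200\sigma^2$. With probability at least $1-\delta_0$, it passes if $\|\mu\|\le10\sigma$ and fails if $\|\mu\|\ge20\sigma$.*

*Proof.* The covariance $\Gamma=\sum_ac_a^2\operatorname{Cov}\xi_a$ satisfies $\|\Gamma\|_{\rm HS}\le\sigma^2$. Thus $\mathbb EY=\|\mu\|^2$ and
$$
\operatorname{Var}Y=2\langle\mu,\Gamma\mu\rangle+\|\Gamma\|_{\rm HS}^2\le2\sigma^2\|\mu\|^2+\sigma^4 .
$$
In both cases, Chebyshev's inequality puts $Y$ on the wrong side of $200\sigma^2$ with probability below $0.03$. The median reduces this to $\delta_0$. ∎

A *batch* at $x$ consists of a $\mathrm{Poisson}(h)$ number of labels. Its token counts $N_\ell$ are independent Poisson variables with means $h\,p_*(\ell\mid x)$. Therefore
$$
\tilde\phi(\ell)=\frac{N_\ell}{h\,\bar p(\ell\mid x)}-1
$$
is unbiased for $\phi(x)$. From $K$ independent batches at an anchor we obtain an unbiased estimate of the vector in (1),
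$$
\tilde\psi_a=\bigoplus_{k=1}^K\rho^{-k}\,\tilde\phi_a^{(1)}\otimes\dots\otimes\tilde\phi_a^{(k)} .
$$
These tensors are never formed, because
$$
\langle\tilde\psi_a,\tilde\psi'_{a'}\rangle=\sum_{k=1}^K\prod_{j=1}^k\frac{\langle\tilde\phi_a^{(j)},\tilde\phi_{a'}'^{(j)}\rangle}{\rho^2}.
$$
Each factor is a centered, weighted count of collisions between two batches. No collision of three or more labels is needed, which is why $h$ can be of order $\sqrt L$.

### 3.2 Fitting and Auditing

Set $m=20d$, $T=\lceil\log_2(2P/\delta)\rceil$ and $\delta_0=\delta/(100T(P+m))$. Let $C_1\ge1$ be the constant in Lemma B.1. Choose $C_2$ and then $C_3$ large enough, and set
$$
\rho^2=\frac{\varepsilon^2}{C_2r\Lambda},\qquad h=\frac{C_3\sqrt L}{\rho^2},\qquad n_1=\Big\lceil\frac{C_3rL\Lambda^2}{\rho^2}\Big\rceil .
$$

> **Algorithm 1: AuditSFT**
>
> Start with the active set $\mathcal A=\mathcal X$. Repeat the following steps for $T$ rounds, or until $\mathcal A$ is empty.
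>
> 1. **Fit.** Use $n_1$ labels from $\mathcal A$ to compute a rank-$r$ estimate by nuclear-norm penalized likelihood (Appendix C.1). This defines $\hat f$, $b$ and $\phi$ for the round.
> 2. **Choose anchors.** Draw $x_1,\dots,x_m$ independently and uniformly from $\mathcal A$. Keep $x_a$ if $b(x_a)\le\rho/(4C_1)$ and the single vector $\tilde\phi_a$ passes the test at level $\rho/(80C_1)$.
> 3. **Represent.** For each $x\in\mathcal A$ in the span of the kept anchors, let $c(x)$ be the minimum-norm solution of $x=\sum_ac_ax_a$ supported on them.
> 4. **Audit.** Draw fresh batches at the anchors, shared by all $x$. Certify $x$ if $\|c(x)\|_2\le1$, $b(x)\le\rho$, and the vectors $\tilde\psi_a$ with coefficients $c(x)$ pass the test at level $1$.
> 5. **Remove.** For each certified $x$, store $s(x)=\hat f(x)$ and remove $x$ from $\mathcal A$.
>
> **Output.** Find a matrix $\Delta$ with $\|\Delta^\top x-s(x)\|\le\varepsilon/2$ for all $x\in\mathcal X$. Project its rows orthogonally, with respect to $\langle\cdot,\cdot\rangle$, onto the span of the stored vectors.

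The final projection preserves the constraints and leaves a matrix of rank at most $rT$. The output is therefore a single low-rank adapter. If some context remains active or the constraints are infeasible, the algorithm reports failure.

### 3.3 A Variant for Large Budgets

If every token can be seen at every anchor, then logits can be estimated directly. Let $q_{\min}=\min_\ell q_\ell$ and $\mathsf H(k)=\sum_{j=1}^k1/j$.

**Algorithm 2** is Algorithm 1 with three changes.

- It uses $n_1=\lceil C_3rL\Lambda^2/\varepsilon^2\rceil$ and $h=C_3(\sqrt L/\varepsilon^2+\Lambda/q_{\min})$.
- It keeps all anchors and ignores $b$.
- In Step 4 it tests, at level $\varepsilon/200$, the vectors
$$
\xi_a=u_a-\langle u_a,\mathbf 1\rangle\mathbf 1-\hat f(x_a),\qquad u_a(\ell)=\mathsf H(N_\ell)-\ln p_0(\ell\mid x_a),
$$
where $N_\ell$ are the counts of a batch at $x_a$.

### 3.4 Proof of Lemma 3.1

We first discard a few tokens so that multiplication is bounded on $\mathcal U$. We then invert the exponential map inside $\mathcal U$ by a power series.

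**Step 1: discarding tokens.** Put $\lambda=1/(6\rho)$. For $G\subseteq[L]$, give $\mathcal U$ the inner product
$$
\langle v,v'\rangle_G=\langle\mathbf 1_Gv,v'\rangle+\langle v,v'\rangle/m,
$$
with norm $\|\cdot\|_G$. Start from $G=[L]$. While some $\ell\in G$ and $v\in\mathcal U$ satisfy $|v(\ell)|>\lambda\|v\|_G$, remove $\ell$ from $G$.

Consider the determinant of this inner product in a basis that is orthonormal for $\langle\cdot,\cdot\rangle$. Removing $\ell$ multiplies it by
$$
1-q_\ell\sup_{v\ne0}\frac{v(\ell)^2}{\|v\|_G^2}\le e^{-q_\ell\lambda^2}.
$$
The determinant starts at $(1+1/m)^D$ and never falls below $m^{-D}$. Hence the final set satisfies $\lambda^2q([L]\setminus G)\le D\ln(1+m)$, as claimed.

From now on, $\mathcal U$ and its tensor powers carry the final inner product $\langle\cdot,\cdot\rangle_G$. Since $\|v_a\|_G\le\rho$, we have $|v_a(\ell)|\le1/6$ on $G$. Thus $\phi_a=e^{v_a}-\mathbf 1$ on $G$.

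**Step 2: multiplication is bounded.** Let $\Pi:\mathbb R^L\to\mathcal U$ be the adjoint of $v\mapsto\mathbf 1_Gv$. It is a contraction and depends only on the coordinates in $G$. For $v,v'\in\mathcal U$ we have $\langle v-\Pi v,v'\rangle_G=\langle v,v'\rangle/m$. Since $\|v'\|\le\sqrt m\|v'\|_G$, this gives
$$
\|v-\Pi v\|_G\le\|v\|/\sqrt m. \tag{2}
$$

Define the linear map $\mathsf M_j:\mathcal U^{\otimes j}\to\mathcal U$ by $\mathsf M_j(u_1\otimes\dots\otimes u_j)=\Pi(u_1\cdots u_j)$, where the product is entrywise. Let $\kappa_\ell\in\mathcal U$ represent evaluation at $\ell$. Then $\|\kappa_\ell\|_G\le\lambda$ for $\ell\in G$, and $\sum_{\ell\in G}q_\ell\kappa_\ell\kappa_\ell^*\preceq I$. Therefore
$$
\sum_{\ell\in G}q_\ell(\kappa_\ell\kappa_\ell^*)^{\otimes j}\preceq\lambda^{2(j-1)}I,
$$
which shows that $\|\mathsf M_j\|_{\rm op}\le\lambda^{j-1}$.

**Step 3: inverting the exponential.** For $v\in\mathcal U$, let
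$$
\Psi(v)=v+\Pi(e^v-\mathbf 1-v)=v+\sum_{j\ge2}\frac{\mathsf M_j(v^{\otimes j})}{j!}.
$$
This map is injective, because for $v\ne v'$,
$$
\langle\Psi(v)-\Psi(v'),v-v'\rangle_G=\|v-v'\|^2/m+\langle\mathbf 1_G(e^v-e^{v'}),v-v'\rangle>0 .
$$
Define linear maps $\mathsf R_k:\mathcal U^{\otimes k}\to\mathcal U$ by $\mathsf R_1=I$ and
$$
\mathsf R_k=-\sum_{j\ge2}\frac1{j!}\sum_{\substack{k_1+\dots+k_j=k\\k_1,\dots,k_j\ge1}}\mathsf M_j\circ(\mathsf R_{k_1}\otimes\dots\otimes\mathsf R_{k_j}),\qquad k\ge2 .
$$
By induction, $\|\mathsf R_k\|_{\rm op}\le\beta_k\lambda^{k-1}$. Here $\beta_1=1$ and $\beta_k=\sum_{j\ge2}\frac1{j!}\sum\beta_{k_1}\cdots\beta_{k_j}$, with the same inner sum.

The partial sums $t_k=\sum_{i\le k}\beta_i3^{-i}$ satisfy $t_{k+1}\le\frac13+e^{t_k}-1-t_k$. Since $\frac13+e^{1/2}-\frac32<\frac12$, they are all at most $\frac12$. Hence $\beta_k\le3^k/2$, and
$$
\|\mathsf R_k\|_{\rm op}\le3\rho\,(2\rho)^{-k}. \tag{3}
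$$
For $\|w\|_G\le\rho$, the series $\mathsf R(w)=\sum_k\mathsf R_k(w^{\otimes k})$ therefore converges absolutely. Substituting it into $\Psi$ and collecting terms of equal degree gives $\Psi(\mathsf R(w))=w$.

**Step 4: summing over anchors.** Put $w_a=\Psi(v_a)=\Pi\phi_a+(v_a-\Pi v_a)$. By (2),
$$
\|w_a\|_G\le\rho,\qquad\|w_a-\Pi\phi_a\|_G\le\rho/\sqrt m .
$$
Injectivity gives $v_a=\mathsf R(w_a)$. By (3),
$$
\Big\|\sum_ac_av_a\Big\|_G\le3\rho\sum_{k\ge1}2^{-k}\Big\|\sum_ac_a(w_a/\rho)^{\otimes k}\Big\|_G .
$$
For $k\le K$, replace $w_a$ by $\Pi\phi_a$ in the last norm. This changes it by at most $\|c\|_1k/\sqrt m\le k$. The resulting norm is at most $\sqrt{S(c)}$, because $\Pi^{\otimes k}$ is a contraction. For $k>K$, the norm is at most $\|c\|_1\le\sqrt m$. The series is thus at most $\sqrt{S(c)}+2+2^{-K}\sqrt m\le\sqrt{S(c)}+3$. Finally, $\|\mathbf 1_Gv\|\le\|v\|_G$ on $\mathcal U$. ∎

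## 4. Error Bound

**Assumption 4.1.** *The matrix $\Delta_*$ has rank at most $r$ and satisfies $\Delta_*q=0$. For all $x\in\mathcal X$ and $\ell\in[L]$,*
$$
e^{-B}\le p_0(\ell\mid x)/q_\ell\le e^B,\qquad|f(x)_\ell|\le B .
$$

The condition $\Delta_*q=0$ only fixes the additive constant in the logits, and centering does not increase rank. Deb et al. (2025) assume centered parameters, with embeddings and parameter columns of norm at most one. If the pre-trained and target parameters both satisfy their condition, then our bounds on probabilities and logits hold with uniform $q$ and $B=2$. We make no diversity assumption on the pool.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds. For every pool, with probability at least $1-\delta$, Algorithm 1 returns a matrix $\hat\Delta$ of rank at most $rT$ with $\mathcal E(\hat\Delta)\le\varepsilon$, using at most*
$$
C\Lambda^4\,\frac{r^2L+rd\sqrt L}{\varepsilon^2}
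$$
*labels. Algorithm 2 has the same guarantee with at most*
$$
C\Lambda^3\Big(\frac{rL+d\sqrt L}{\varepsilon^2}+\frac d{q_{\min}}\Big)
$$
*labels. Each algorithm solves at most $T+1$ convex programs of polynomial size, and otherwise uses polynomially many arithmetic operations.*

The theorem also controls two other measures of error.

**Maximum prediction error of sentences.** For uniform $q$, the criterion of Deb et al. (2025) is at most $M\sqrt L\,\mathcal E(\hat\Delta)$. Once the number of labels $n$ is large enough to reach $\varepsilon=1/4$, Algorithm 1 gives
$$
\max_{i\in[N]}\sum_j\|(\hat\Delta-\Delta_*)^\top x_{i,j}\|_2=\tilde O\Big(M\,\frac{rL+\sqrt{rd}\,L^{3/4}}{\sqrt n}\Big).
$$
Their stated rate, for $n$ sentences and unrestricted rank, is $\tilde O(MdL/\sqrt n)$.

**Generated text.** After its logit update is clipped to $[-B,B]$, the output model is within KL divergence $C\varepsilon^2$ of the target at every context, by (5) below. Suppose that the pool contains all continuations of $N$ prompts by fewer than $M$ tokens, and that Assumption 4.1 holds on it. The chain rule then bounds the KL divergence of whole $M$-token responses by $CM\varepsilon^2$ for every prompt. The label bound stays polynomial in $M$, since $\ln P\le\ln N+M\ln L$, although the running time does not.

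### 4.1 Proof Sketch

The proof has three parts. First, the fit is accurate on average over the active set.

**Lemma 4.3.** *With probability at least $1-\delta_0$, Step 1 returns an estimate of rank at most $r$ with $\hat\Delta q=0$ and*
$$
\frac1{|\mathcal A|}\sum_{x\in\mathcal A}\operatorname{err}(x)^2\le\frac{CrL\Lambda^2}{n_1}.
$$

Second, the audit is sound. The logit errors at the anchors lie in a subspace of dimension at most $2r+1$, so Lemma 3.1 applies. The discarded tokens have mass $O(r\rho^2\Lambda)$ and bounded logits. This is the only source of the extra factor $r$ in the first bound of Theorem 4.2.

**Lemma 4.4.** *In each round, with conditional probability at least $1-\delta/(50T)$, every certified context has $\operatorname{err}(x)\le\varepsilon/4$.*

Third, the audit makes progress. A random active context is exchangeable with the anchors, and a least-squares fit cannot increase an average norm. This shows that $\|c(x)\|_2$ and $S(c(x))$ are usually small, whatever the dimension of the vectors $\psi_a$.

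**Lemma 4.5.** *In each round, the conditional expected fraction of $\mathcal A$ that remains active is at most $1/2$.*

After $T$ rounds every context has been certified, and $\Delta_*$ is feasible for the output step. Appendix C gives the full proofs.

## 5. Lower Bounds

In this section, $q$ is uniform, $L$ is even and $\varepsilon\le1/4$. A procedure with a budget of $n$ labels *succeeds for rank $r$* if it achieves $\mathcal E(\hat\Delta)\le\varepsilon$ with probability at least $2/3$ for every $\Delta_*$ satisfying Assumption 4.1. It may use any estimator and unlimited computation.

**Theorem 5.1 (static selection).** *Take any pool that spans $\mathbb R^d$ and any $p_0$ allowed by Assumption 4.1. Every static procedure that succeeds for rank $1$ has $n\ge dL/(C\varepsilon^2)$.*

**Theorem 5.2 (adaptive selection).** *Let the pool be the standard basis of $\mathbb R^d$, and let $p_0$ be uniform. Every procedure that succeeds for rank $r$ has*
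$$
n\ge\frac{rL+d\sqrt L}{C\varepsilon^2}.
$$

The proofs are in Appendix D. Combined with Theorem 4.2, they give the following label complexities. The adaptive rows are worst cases over pools of $P\ge d$ contexts.

| Selection | Update | Number of labels |
|---|---|---|
| Static, on any spanning pool | any rank $r\ge1$ | $\Omega(dL/\varepsilon^2)$ |
| Adaptive | unrestricted rank | $\tilde\Theta(dL/\varepsilon^2)$ |
| Adaptive | bounded rank | $\tilde\Theta((L+d\sqrt L)/\varepsilon^2)$ |
| Adaptive, with $\varepsilon^2\le r/d+1/\sqrt L$ | rank $r$ | $\tilde\Theta((rL+d\sqrt L)/\varepsilon^2)$ |

Neither low rank nor adaptivity alone improves on $dL/\varepsilon^2$. Together they do.

## 6. Conclusions

For a softmax layer with bounded logits and repeatable labels, we showed that low rank lowers the cost of uniform accuracy below $dL/\varepsilon^2$ only if selection responds to the labels. For bounded rank, the optimal worst-case cost has two parts: $L/\varepsilon^2$ labels to learn the update, and $d\sqrt L/\varepsilon^2$ labels to find where it has not yet been learned.

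We leave open whether the extra factor $r$ in Algorithm 1 is necessary at low accuracy. Our results treat the embeddings as fixed and the rank constraint as exact. The constants grow exponentially in $B$, so sharply peaked distributions that vary with the context are not covered in a useful way. We have not evaluated the algorithms empirically.

## A. Related Works

**Data selection and LoRA:** The softmax model and the maximum-error criterion come from Deb et al. (2025). Lee and Oh (2026) compute optimal designs for multinomial logit choice models. Cohen-Addad et al. (2026) select data using low-rank structure in the dataset rather than in the update. Duranthon et al. (2026) select fine-tuning inputs from pre-trained activations in a solvable attention model. Zhang et al. (2026) relate data composition to the LoRA optimization landscape, and Arunan J (2026) studies sample complexity and rank selection for LoRA. We know of no earlier bounds on the number of adaptively chosen labels that make a low-rank softmax update accurate at every context.

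**Adaptive low-rank estimation:** The closest idea is due to Krishnamurthy and Singh (2013). They complete a low-rank matrix by testing each column cheaply and observing only a few columns in full. They see matrix entries and pay for every column. In our setting that would mean paying for all $P$ contexts, whereas we see only sampled tokens and test $O(d)$ anchors per round. Chen et al. (2022) sample source tasks adaptively for a target task, and Jang et al. (2024) design experiments for low-rank trace regression.

**Testing is cheaper than learning:** Collision tests go back to Goldreich and Ron (2000). Lemma 3.2 is a standard second-moment test, in the spirit of Chan et al. (2014). The $\sqrt L$ lower bound for one distribution is due to Paninski (2008). Kong and Valiant (2018) estimate residual error with too few samples to learn, and Carpentier et al. (2018) use repeated measurements to build confidence sets for low-rank matrices. These works assess one distribution or one aggregate error. Lemma 3.1 lets us certify each context separately through a nonlinear link.

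**Other ideas that we use:** Repeatedly certifying and removing part of a pool is familiar from Kane et al. (2017). The exchangeability argument extends the leave-one-out argument of Cohen et al. (2015). Step 1 of Section 3.4 is a regularized form of outlier removal (Dunagan and Vempala, 2004). Lemma 4.3 follows the analysis of Negahban and Wainwright (2011). Harmonic-number corrections for logarithms of counts appear in entropy estimation (Grassberger, 2003).

## B. Gradient and Hessian of the Loss

Up to a constant, the negative log-likelihood of a label $y$ at logit update $g$ is $z_x(g)-g_y$. Its gradient is $p_g-\mathbf e_y$, and its Hessian is the quadratic form $u\mapsto\operatorname{Var}_{p_g}(u)$.

If $\|g\|_\infty\le B+1$, then $p_g(\ell\mid x)/q_\ell$ lies between $e^{-3B-2}$ and $e^{3B+2}$. A variance is a minimum of mean squared deviations from a constant, so
$$
C^{-1}\operatorname{Var}_q(u)\le u^\top\nabla^2z_x(g)\,u\le C\operatorname{Var}_q(u). \tag{4}
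$$
For $\|g\|_\infty,\|g'\|_\infty\le B+1$, Taylor's theorem then gives
$$
|z_x(g)-z_x(g')|\le C\|g-g'\|,\qquad\mathrm{KL}(p_g\,\|\,p_{g'})\le C\|g-g'\|^2. \tag{5}
$$

**Lemma B.1.** *Fix a context $x$ and omit it from the notation. Let $\zeta=z_x(f)-z_x(\bar f)$ and $v=f-\hat f-\zeta\mathbf 1$. There is $C_1\ge1$ such that:*

1. *$b+\|\phi\|\le C_1\operatorname{err}$ and $\|v\|\le C_1(b+\|\phi\|)$.*
2. *If $\|v\|\le1/2$, then $\phi(\ell)=e^{v(\ell)}-1$ whenever $|v(\ell)|\le1/2$.*
3. *$\|\operatorname{Cov}\tilde\phi\|_{\rm HS}\le C_1\sqrt L/h$.*

*Proof.* The vector $\ln(\mathbf 1+\phi)=f-\bar f-\zeta\mathbf 1$ has entries bounded by $4B+2$. Its norm is therefore within a constant factor of $\|\phi\|$. Clipping projects onto a box that contains $f$, so $b\le\operatorname{err}$ and $\|f-\bar f\|\le\operatorname{err}$. Together with (5), this proves the first inequality of part 1. The second follows from $v=\ln(\mathbf 1+\phi)+(\bar f-\hat f)$.

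For part 2, the vector $f-\hat f$ is orthogonal to $\mathbf 1$, so $|\zeta|\le\|v\|\le1/2$. If $|v(\ell)|\le1/2$, then $|\hat f_\ell|\le B+1$. That entry is not clipped, and so $\ln(1+\phi(\ell))=v(\ell)$.

For part 3, the coordinates of $\tilde\phi$ are independent. Its covariance operator is diagonal, with entries $q_\ell\,p_*(\ell)/(h\,\bar p(\ell)^2)\le C/h$. ∎

## C. Proof of Error Bound

### C.1 The Fit and Proof of Lemma 4.3

We use two inequalities from Tropp (2012).

- *Matrix Chernoff.* If $X_1,\dots,X_n$ are independent $d\times d$ matrices with $0\preceq X_t\preceq RI$ and mean $I$, then $\frac1n\sum_tX_t\succeq I/2$ with probability at least $1-de^{-n/(8R)}$.
- *Matrix Bernstein.* Let $Z_t$ be independent centered $d\times L$ matrices with $\|Z_t\|_{\rm op}\le R$. If $\sum_t\mathbb EZ_tZ_t^\top$ and $\sum_t\mathbb EZ_t^\top Z_t$ have norm at most $V$, then $\Pr(\|\sum_tZ_t\|_{\rm op}\ge s)\le(d+L)\exp(-s^2/(2V+2Rs/3))$.

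**The estimator.** Let $\Sigma=|\mathcal A|^{-1}\sum_{x\in\mathcal A}xx^\top$ have rank $d'$. If $d'=0$, return zero. Otherwise work in the range of $\Sigma$ and set
$$
\tilde x=\Sigma^{-1/2}x,\qquad\omega(x)=\frac2{1+\|\tilde x\|_2^2/d'} .
$$
Draw $n_1$ contexts $x_t$ independently with probabilities $1/(|\mathcal A|\,\omega(x))$, which sum to one. Query a label $y_t$ at each. Note that
$$
\omega\le2,\qquad\omega\|\tilde x\|_2^2\le2d,\qquad\mathbb E[\omega\,\tilde x\tilde x^\top]=I .
$$
Let $Q=\operatorname{diag}(q_\ell+1/n_1)$, $W(\Delta)=\Sigma^{1/2}\Delta Q^{1/2}$ and $\tau=C_4\Lambda\sqrt{L/n_1}$. Let $\tilde\Delta$ minimize
$$
-\frac1{n_1}\sum_t\omega(x_t)\ln p_{\Delta^\top x_t}(y_t\mid x_t)+\tau\|W(\Delta)\|_{\rm nuc}
$$
subject to $\Delta q=0$ and $\|\Delta^\top x\|_\infty\le B$ for all $x\in\mathcal A$.

Let $\Pi_r$ project onto the top $\min\{r,d'\}$ left singular vectors of $W(\tilde\Delta)$. Return $\hat\Delta=\Sigma^{-1/2}\Pi_r\Sigma^{1/2}\tilde\Delta$. This matrix has rank at most $r$ and satisfies $\hat\Delta q=0$.

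**Concentration.** Since $n_1\ge C_3d\Lambda$, matrix Chernoff gives $\frac1{n_1}\sum_t\omega(x_t)\tilde x_t\tilde x_t^\top\succeq I/2$ with probability at least $1-\delta_0/2$.

The likelihood term depends on $\Delta$ only through $W$. Its gradient at $W_*=W(\Delta_*)$ is $\frac1{n_1}\sum_tZ_t$, where
$$
Z_t=\omega(x_t)\,\tilde x_t\big(p_*(\cdot\mid x_t)-\mathbf e_{y_t}\big)^\top Q^{-1/2}.
$$
These matrices are centered and satisfy
$$
\|Z_t\|_{\rm op}\le3\sqrt{dn_1},\qquad\mathbb EZ_tZ_t^\top\preceq CL\,I,\qquad\mathbb EZ_t^\top Z_t\preceq Cd\,I .
$$
As $d\le L$, matrix Bernstein bounds the operator norm of the gradient by $\tau$ with probability at least $1-\delta_0/2$, if $C_4$ is large enough.

**The error.** Assume both events. Put $E=W(\tilde\Delta)-W_*$, and let $\alpha$ be the average of $\|(\tilde\Delta-\Delta_*)^\top x\|^2$ over $\mathcal A$. The constraints give
$$
\|E\|_F^2\le\alpha+4B^2L/n_1 .
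$$
Both matrices are centered. By (4) and the optimality of $\tilde\Delta$,
$$
\alpha/C\le\tau\big(\|E\|_{\rm nuc}+\|W_*\|_{\rm nuc}-\|W_*+E\|_{\rm nuc}\big).
$$
Let $E_2$ be $E$ projected on both sides away from the column and row spaces of $W_*$, and let $E_1=E-E_2$. Then $E_1$ has rank at most $2r$, $\|E_1\|_F\le\|E\|_F$, and $\|W_*+E_2\|_{\rm nuc}=\|W_*\|_{\rm nuc}+\|E_2\|_{\rm nuc}$. The bracket above is therefore at most $2\|E_1\|_{\rm nuc}\le2\sqrt{2r}\|E\|_F$.

Combining these inequalities gives $\|E\|_F^2\le CrL\Lambda^2/n_1$. Since $W(\hat\Delta)$ is a best rank-$r$ approximation of $W(\tilde\Delta)$, we have $\|W(\hat\Delta)-W_*\|_F\le2\|E\|_F$. The square of the left side dominates the average of $\operatorname{err}(x)^2$. ∎

### C.2 Proof of Lemma 4.4

Call a round *good* if the bound of Lemma 4.3 holds and all of its tests behave as in Lemma 3.2. There are at most $P+m$ tests, and their coefficients are fixed before their labels are drawn. We verify their covariance conditions below. A union bound then shows that a round is good with conditional probability at least $1-\delta/(50T)$. It remains to prove soundness in a good round.

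**Algorithm 1.** By Lemma B.1(3), the tests in Step 2 meet their covariance condition when $C_3$ is large. If they are correct, every kept anchor has $\|\phi_a\|\le\rho/(4C_1)$. Lemma B.1(1) then gives $\|v_a\|\le\rho/2$.

For a kept anchor and two independent batches,
$$
\big(\mathbb E\langle\tilde\phi_a,\tilde\phi_a'\rangle^2\big)^{1/2}=\|\mathbb E\,\tilde\phi_a\tilde\phi_a^*\|_{\rm HS}\le\|\phi_a\|^2+C_1\sqrt L/h\le\rho^2/2 .
$$
Independence of the batches and the triangle inequality in $L^2$ give
$$
\|\operatorname{Cov}\tilde\psi_a\|_{\rm HS}\le\|\mathbb E\,\tilde\psi_a\tilde\psi_a^*\|_{\rm HS}=\big(\mathbb E\langle\tilde\psi_a,\tilde\psi'_a\rangle^2\big)^{1/2}\le\sum_{k=1}^K2^{-k}\le1 .
$$
The tests in Step 4 thus meet their condition too. In a good round, a certified context $x$ has $S(c(x))\le400$.

Apply Lemma 3.1 with $\mathcal U$ spanned by $\mathbf 1$ and the rows of $\Delta_*$ and $\hat\Delta$, so that $D\le2r+1$. Set $v_a=\phi_a=0$ for anchors that were not kept. Lemma B.1(2) supplies the remaining hypothesis. By linearity,
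$$
\sum_ac_av_a=f(x)-\hat f(x)-\bar\zeta\mathbf 1,\qquad\bar\zeta=\sum_ac_a\zeta_a .
$$
The restriction of this vector to $G$ has norm at most $69\rho$. Since $b(x)\le\rho$,
$$
\|\mathbf 1_G(f(x)-\bar f(x)-\bar\zeta\mathbf 1)\|\le70\rho .
$$
The entries of $f(x)-\bar f(x)$ lie in $[-2B-1,2B+1]$. Clipping $\bar\zeta$ to this interval preserves the last inequality. For the clipped value $\zeta'$,
$$
\|f(x)-\bar f(x)-\zeta'\mathbf 1\|^2\le(70\rho)^2+(4B+2)^2\,q([L]\setminus G)\le Cr\Lambda\rho^2 .
$$
As $f(x)-\hat f(x)$ is orthogonal to $\mathbf 1$,
$$
\operatorname{err}(x)\le\|f(x)-\hat f(x)-\zeta'\mathbf 1\|\le\sqrt{Cr\Lambda}\,\rho+\rho\le\varepsilon/4
$$
when $C_2$ is large enough.

**Algorithm 2.** Let $X\sim\mathrm{Poisson}(\mu)$. The derivative of $\mathbb E\mathsf H(X)$ in $\mu$ is $\mathbb E(X+1)^{-1}=(1-e^{-\mu})/\mu$. Hence, for an absolute constant $\gamma_0$,
$$
\mathbb E\mathsf H(X)=\ln\mu+\gamma_0+\int_\mu^\infty\frac{e^{-t}}t\,dt .
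$$
The integral is at most $e^{-\mu}$ when $\mu\ge1$.

The Poisson Poincaré inequality states that $\operatorname{Var}F(X)\le\mu\,\mathbb E(F(X+1)-F(X))^2$ (Klaassen, 1985). It gives
$$
\operatorname{Var}\mathsf H(X)\le\mu\,\mathbb E\frac2{(X+1)(X+2)}\le\frac2\mu .
$$

Put $\sigma=\varepsilon/200$. The counts have means at least $hq_\ell/C$, and centering is an orthogonal projection. Thus $\|\operatorname{Cov}\xi_a\|_{\rm HS}\le C\sqrt L/h\le\sigma^2$. Moreover, when $\|c(x)\|_2\le1$,
$$
\Big\|\sum_ac_a\mathbb E\xi_a-\big(f(x)-\hat f(x)\big)\Big\|\le\sqrt m\,e^{-hq_{\min}/C}\le\sigma. \tag{6}
$$
In a good round, a certified context therefore has $\operatorname{err}(x)\le21\sigma\le\varepsilon/4$. ∎

### C.3 Proof of Lemma 4.5

Draw an additional context $x_0$ uniformly from $\mathcal A$, for the analysis only. It suffices to show that $x_0$ is certified with probability at least $1/2$.

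**Algorithm 1.** Condition on a fit that satisfies Lemma 4.3. Imagine running Step 2 on $x_0$ with independent labels. Let $A_a\in\{0,1\}$ indicate whether $x_a$ is kept. The pairs $(x_a,A_a)$, for $a=0,\dots,m$, are independent and identically distributed.

For large $C_3$, Markov's inequality gives $\operatorname{err}(x_0)\le\rho/(8C_1^2)$ with probability at least $0.95$. By Lemma B.1(1), such a context is kept unless its test errs. Hence $\Pr(A_0=0)\le0.06$.

Let $H$ be the orthogonal projection of $\mathbb R^{m+1}$ onto the column space of the matrix with rows $A_ax_a^\top$. Define $\psi_a$ by (1) if $\|\phi(x_a)\|\le\rho/2$, and set it to zero otherwise. Then $\|\psi_a\|\le1$. We have $\operatorname{tr}H\le d$ and
$$
\sum_a\Big\|\sum_{a'}H_{aa'}\psi_{a'}\Big\|^2\le\sum_a\|\psi_a\|^2\le m+1 .
$$
Exchangeability and Markov's inequality give
$$
\Pr(H_{00}>1/2)\le\frac{2d}{m+1}\le0.1,\qquad\Pr\Big(\Big\|\sum_aH_{0a}\psi_a\Big\|^2>10\Big)\le0.1 .
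$$

Suppose that $A_0=1$ and that neither of these two events occurs. Since $H$ fixes the column space, $x_0=\sum_{a=0}^mH_{0a}A_ax_a$. Thus the coefficients
$$
c_a=\frac{H_{0a}}{1-H_{00}},\qquad a=1,\dots,m,
$$
represent $x_0$. They have the form $A_ax_a^\top\theta$ for a single vector $\theta$. They are therefore supported on the kept anchors and equal the minimum-norm solution $c(x_0)$. Using $H^2=H$,
$$
\|c(x_0)\|_2^2=\frac{H_{00}}{1-H_{00}}\le1,\qquad\Big\|\sum_{a\ge1}c_a\psi_a\Big\|\le2\Big(\sqrt{10}+\frac12\Big)<10 .
$$
In a good round, no kept anchor had its $\psi_a$ set to zero, and the test for $x_0$ passes. Also, $A_0=1$ implies $b(x_0)\le\rho$. Thus $x_0$ is certified. Including the event that the round is not good, the failure probability is at most $0.06+0.2+0.02<1/2$.

**Algorithm 2.** Take all $A_a=1$. As above, $c(x_0)$ exists and has norm at most one with probability at least $0.9$. Lemma 4.3 and Markov's inequality give $\operatorname{err}(x_0)\le9\sigma$ with probability at least $0.9$. By (6), such a context is certified in a good round. ∎

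### C.4 Proof of Theorem 4.2

By Lemma 4.5, some context is still active after $T$ rounds with probability at most $P2^{-T}\le\delta/2$. By Lemma 4.4, all stored vectors satisfy $\|s(x)-f(x)\|\le\varepsilon/4$, except with probability $\delta/50$. Outside these two failure events, $\Delta_*$ is feasible in the output step. The output then has error at most $\varepsilon/2+\varepsilon/4$. Each round stores vectors from a subspace of dimension at most $r$, so the output has rank at most $rT$.

A round of Algorithm 1 uses $n_1$ labels for the fit and $O(mK\Lambda)=O(d\Lambda^2)$ batches. A round of Algorithm 2 uses $n_1$ labels and $O(d\Lambda)$ batches. The total size of all batches is dominated by a Poisson variable whose mean is $h$ times their maximum number. It exceeds twice that mean with probability at most $\delta/4$. Substituting the values of $n_1$ and $h$, with $T=O(\Lambda)$, gives both label bounds.

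The convex programs are the fits and the output step. Everything else is linear algebra on matrices of polynomial size. ∎

## D. Proof of Lower Bounds

Put $\gamma=4\varepsilon\le1$. For $\nu\in\{\pm1\}^{L/2}$, let
$$
u_\nu=\sum_{j=1}^{L/2}\nu_j(\mathbf e_{2j-1}-\mathbf e_{2j}).
$$
This vector is centered and has norm one.

We use Assouad's argument in the following form. Suppose that the target has logit update $\gamma u_\nu$ at one or more designated contexts, with all signs independent and uniform. Decode each sign by comparing the corresponding two estimated logits. A wrong sign contributes at least $2\gamma^2/L$ to the squared error at its context.

Consider the KL divergence between the laws of the transcript before and after one sign is flipped. Suppose that its average, over the sign vector and the flipped position, is at most $1/50$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $0.1$. The expected fraction of wrong signs is then at least $0.45$. With probability at least $0.38$, this fraction is at least $0.1$. In that case some designated context has squared error at least $\gamma^2/10>\varepsilon^2$. Hence a successful procedure must have average divergence above $1/50$.

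### D.1 Proof of Theorem 5.1

Let $\pi$ be the expected empirical distribution of the queries. It does not depend on $\Delta_*$, because the procedure is static. We claim that there are a context $x_*$ and a linear function $g$ with
$$
g(x_*)=1,\qquad\max_{x\in\mathcal X}|g(x)|\le1,\qquad\mathbb E_\pi\,g(x)^2\le1/d .
$$
Let $\Sigma=\mathbb E_\pi xx^\top$. If $\Sigma$ is singular, take a nonzero linear function that vanishes on its range. This function does not vanish on the spanning pool, so it can be scaled as required.

Otherwise, let $x_*$ maximize $x^\top\Sigma^{-1}x$ over the pool. The maximum $J$ is at least $\mathbb E_\pi[x^\top\Sigma^{-1}x]=d$. Take $g(x)=x^\top\Sigma^{-1}x_*/J$. Then $|g|\le1$ on the pool by Cauchy–Schwarz, and $\mathbb E_\pi g^2=1/J$. This proves the claim.

The targets $f(x)=\gamma g(x)u_\nu$ have rank one and satisfy Assumption 4.1. By (5), flipping one sign changes the law of the transcript by at most
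$$
Cn\gamma^2\,\mathbb E_\pi g^2/L\le Cn\gamma^2/(dL)
$$
in KL divergence. Assouad's argument at $x_*$ gives $n\ge dL/(C\varepsilon^2)$. ∎

### D.2 Proof of Theorem 5.2

**The term $rL$.** Let the first $r$ rows of $\Delta_*$ be independent copies of $\gamma u_\nu$, and let the other rows vanish. Let $n_a$ be the number of queries at $\mathbf e_a$. By the chain rule and (5), flipping a sign in row $a$ gives divergence at most $C\gamma^2\,\mathbb E[n_a]/L$. Since $\sum_an_a\le n$, the average divergence is at most $Cn\gamma^2/(rL)$. Assouad's argument gives $n\ge rL/(C\varepsilon^2)$.

**The term $d\sqrt L$.** Under $\Delta_*=0$, some $a$ has $\mathbb En_a\le n/d$. Put $k=\lfloor10n/d\rfloor$ and consider the event
$$
\mathcal F=\{n_a\le k\ \text{ and }\ \|\hat\Delta^\top\mathbf e_a\|\le\varepsilon\}.
$$
Under $\Delta_*=0$, it has probability at least $2/3-1/10$.

Now let row $a$ of $\Delta_*$ be $\gamma u_\nu$ for a uniform $\nu$, with all other rows zero. The label distribution at $\mathbf e_a$ becomes $(\mathbf 1+t\,u_\nu)/L$, where $t=\tanh\gamma$. The other label distributions are unchanged.

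Draw the sequence of labels at each context in advance. The event $\mathcal F$ is determined by the first $k$ labels at $\mathbf e_a$, the labels at the other contexts, and the procedure's randomness. As in Paninski (2008), the $\chi^2$ divergence of the mixture law of these $k$ labels from the uniform law satisfies
$$
1+\chi^2=\mathbb E_{\nu,\nu'}\Big(1+\frac{2t^2}L\sum_{j=1}^{L/2}\nu_j\nu'_j\Big)^k\le\exp\Big(\frac{k^2t^4}L\Big).
$$
If $k\le\sqrt L/(10\gamma^2)$, the total variation distance is below $0.06$. The event $\mathcal F$ then has probability above $1/2$ under the mixture. On this event the error at $\mathbf e_a$ is at least $\gamma-\varepsilon=3\varepsilon$, which contradicts success.

Therefore $10n/d>\sqrt L/(10\gamma^2)$, and so $n\ge d\sqrt L/(C\varepsilon^2)$. Averaging the two bounds proves the theorem. ∎
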